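# A SHORT PROOF OF THE CONVERGENCE RATE OF A DISTRIBUTED STOCHASTIC GRADIENT ALGORITHM WITH AN INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-varying network of agents that minimize a sum of strongly convex functions under a common inequality constraint, using noisy gradients and a single final projection onto the feasible set. Yuan, Ho, and Hong proved an expected rate of $O(\ln T/T)$ for this problem. We give a short, self-contained proof of their theorem that uses no mixing estimate for the network. Averaging decreases the sum of squared distances to the optimum, and we show that this decrease pays for the disagreement among the agents. The resulting constant is smaller than the original one, and the same argument gives the $O(1/\sqrt T)$ rate without strong convexity. An example shows that the dependence of the strongly convex bound on the network is of the right order.

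**Key words.** distributed convex optimization, stochastic gradient, time-varying network, exact penalty, convergence rate

**AMS subject classifications.** 93A14, 90C25

## 1. Introduction

Many tasks in estimation and learning require a network of nodes to minimize a sum of convex functions, each held by one node. The standard methods alternate a local gradient step with an average over neighbors [9], and they handle a common constraint by projecting at every iteration [10].

When the constraint is an inequality, these projections can be avoided. Mahdavi et al. [5] showed, for a single processor, that a smoothed penalty and one final projection suffice. Yuan, Ho, and Hong [14] extended the method to time-varying directed networks. Their main result [14, Theorem 3.2] is an explicit $O(\ln T/T)$ bound on the expected error at every node.

Rate proofs for such methods usually have three stages. The first shows that products of the weight matrices mix geometrically. The second solves a perturbed consensus recursion to bound the disagreement among the nodes. The third inserts that bound into the stochastic gradient inequality. In [14] the first stage is quoted and the second fills Appendix A. The quoted estimate goes back to Nedić et al. [8], who prove it by sorting the nodes, bounding the weight across each cut, and estimating a Rayleigh quotient.

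The shortest version of the second stage that we know is a recursion for the mean square disagreement, as in [12, Lemma 3.1] for a fixed graph. For time-varying graphs, a one-step recursion is obtained in [1] by constructing a time-varying norm. Both start from a contraction estimate, so under the assumptions of [14] they still need the first stage.

This paper asks whether the first two stages are needed at all, and shows that they are not. Its contributions are as follows.

- We replace both stages by one elementary inequality, Lemma 3.1. It is proved by merging groups of nodes as they communicate and following the sum of the group diameters. The proof of the rate then involves no matrix products, contraction factor, network average, or projection errors.
- We recover [14, Theorem 3.2] for the same algorithm, under the same assumptions, and with a smaller constant. For $N$ nodes, connectivity period $B$, and smallest weight $\nu$, the network factor drops from $BN^4/\nu$ to $BN^3/\nu$, which is of optimal order.
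- We obtain the non-strongly convex result [14, Theorem 3.7] from the same lemmas.

Section 2 states the problem, and section 3 proves the rates. Section 4 gives the example, which the proofs do not use, and section 5 concludes. The three lemmas are proved in the appendices. The sources of the ideas we borrow are given in Remark 2.

*Notation and terminology.* The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, and $[a]_+=\max(a,0)$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$; it is nonexpansive. The symbol $\nabla f(y)$ stands for a subgradient. A function $f$ is $\sigma$-strongly convex on $\mathcal C$ when
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\sigma2\|x-y\|^2\qquad (x,y\in\mathcal C).$$

## 2. Problem setting and assumptions

We work in the setting of [14]. Let $f^1,\dots,f^N,g:\mathbb R^d\to\mathbb R$ be convex, where node $i$ knows $f^i$ and $g$. The problem is
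$$\text{minimize}\quad f(x)=\sum_{i=1}^N f^i(x)\quad\text{over}\quad \mathcal X=\{x:g(x)\le0\}. \tag{2.1}$$
The set $\mathcal X$ lies in the ball $\mathcal B=\{x:\|x\|\le R\}$, and $x^*$ denotes a solution.

At time $t$ the nodes communicate through a nonnegative matrix $W(t)$. A link from $k$ to $i$ is active when $W_{ik}(t)>0$, and we put $\mathcal N_t^i=\{k:W_{ik}(t)>0\}$. Node $i$ observes its gradient with an additive error $n_t^i$. Conditionally on the past, this error has mean zero and second moment at most $L_n^2$.

**Assumption 1.** There are $\nu>0$ and an integer $B\ge1$ such that:

(a) all rows and columns of each $W(t)$ sum to one;

(b) $i\in\mathcal N_t^i$, and $W_{ik}(t)\ge\nu$ whenever $k\in\mathcal N_t^i$;

(c) for each integer $q\ge0$, the links active at times $qB+1,\dots,(q+1)B$ together form a strongly connected graph.

**Assumption 2.** The function $g$ takes a negative value.

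**Assumption 3.** On $\mathcal B$ we have $\|\nabla f^i\|\le L_f$ for every $i$, and $\|\nabla g\|\le L_g$.

**Assumption 4.** The functions $f^1,\dots,f^N$ are $\sigma$-strongly convex on $\mathcal B$.

**Assumption 5.** At points where $g$ vanishes, its subgradients have norm at least $\rho>0$.

## 3. The algorithms and convergence results

### 3.1. Distributed stochastic gradient algorithm

Fix $\gamma>0$ and $\theta\ge L_f/\rho$. (In [14] the latter inequality is strict.) The penalized objectives are
$$F^i(x)=f^i(x)+\gamma\ln\bigl(1+e^{\theta g(x)/\gamma}\bigr),\qquad F=\sum_{i=1}^NF^i .$$
The penalty is a convex increasing function of $g$, so $F^i$ has the subgradient
$$\nabla F^i(x)=\nabla f^i(x)+\frac{\theta\,\nabla g(x)}{1+e^{-\theta g(x)/\gamma}}$$
and inherits strong convexity from $f^i$.

**Algorithm 1** ([14]). Start from $x_1^i=0$. For $t=1,\dots,T$, each node $i$ forms $h_t^i=\nabla F^i(x_t^i)+n_t^i$ and computes
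$$z_t^i=x_t^i-\beta_th_t^i,\qquad y_t^i=\sum_{k}W_{ik}(t)z_t^k,\qquad x_{t+1}^i=\Pi_{\mathcal B}[y_t^i].$$
Its output is $\tilde x_T^i=\Pi_{\mathcal X}[\hat x_T^i]$, where $\hat x_T^i=\frac1T\sum_{t=1}^Tx_t^i$.

Put
$$L=L_f+\theta L_g,\qquad G^2=L^2+L_n^2.$$
Then $\|\nabla F^i\|\le L$ on $\mathcal B$, so $F^i$ is $L$-Lipschitz there. Since the noise is centered, $\mathbb E\|h_t^i\|^2\le G^2$.

We measure disagreement by the diameter $\delta_t$, and the effect of averaging by the sum $D_t$ of the local variances:
$$\delta_t=\max_{i,k}\|x_t^i-x_t^k\|,\qquad D_t^i=\sum_kW_{ik}(t)\|z_t^k-y_t^i\|^2,\qquad D_t=\sum_iD_t^i.$$
The first lemma bounds the diameter on every sample path, using only the last $2B$ iterations.

**Lemma 3.1.** *Let Assumption 1 hold, and put $I_t=\{s\ge1:t-2B\le s<t\}$. Then*
$$\delta_t\le\sum_{s\in I_t}\sum_{i=1}^N\beta_s\|h_s^i\|+\Bigl(\frac{2N}\nu\sum_{s\in I_t}D_s\Bigr)^{1/2}. \tag{3.1}$$
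*For $t\le2B$ the square root term can be omitted.*

The proof is in Appendix A. We can now state the main result.

**Theorem 3.2.** *Let Assumptions 1–5 hold and let $T\ge3$. Run Algorithm 1 with $\beta_t=1/(\sigma t)$ and $\gamma=\ln T/T$. Then every node $j$ satisfies*
$$\mathbb E f(\tilde x_T^j)-f(x^*)\le\Bigl(\frac{9BN^3G^2}{\sigma\nu}+N\ln2\Bigr)\frac{\ln T}T. \tag{3.2}$$

We need two more lemmas, proved in Appendices B and C. The first is the usual stochastic gradient inequality, except that we keep the term $D_t$, which is lost when Jensen's inequality is applied to the averaging step. The second handles the final projection.

**Lemma 3.3.** *Let Assumptions 1, 3, and 4 hold, and put $V_t=\sum_i\|x_t^i-x^*\|^2$. For all $j$ and $t$,*
$$\mathbb E F(x_t^j)-F(x^*)\le\frac{(1-\sigma\beta_t)\mathbb EV_t-\mathbb EV_{t+1}}{2\beta_t}+\frac{NG^2\beta_t}2+\mathbb E\Bigl[NL\delta_t-\frac{D_t}{2\beta_t}\Bigr]. \tag{3.3}$$

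**Lemma 3.4.** *Let Assumptions 2, 3, and 5 hold. For all $x\in\mathcal B$,*
$$f(\Pi_{\mathcal X}[x])-f(x^*)\le F(x)-F(x^*)+N\gamma\ln2 .$$

*Proof of Theorem 3.2.* We first bound the total contribution of the last term of (3.3), and then sum the other terms.

(i) Let $t>2B$. The inequality $2\sqrt{ab}\le a+b$, followed by $\beta_s\le\beta_{t-2B}$ for $s\in I_t$, gives
$$
\begin{aligned}
NL\Bigl(\frac{2N}\nu\sum_{s\in I_t}D_s\Bigr)^{1/2}
&\le\frac{\sum_{s\in I_t}D_s}{4B\beta_{t-2B}}+\frac{2BN^3L^2}\nu\beta_{t-2B}\\
&\le\frac1{2B}\sum_{s\in I_t}\frac{D_s}{2\beta_s}+\frac{2BN^3L^2}\nu\beta_{t-2B}.
\end{aligned}
$$
Multiply (3.1) by $NL$ and sum over $t\le T$, omitting the square root for $t\le2B$. Each $s$ belongs to at most $2B$ of the sets $I_t$, and $\mathbb E\|h_s^i\|\le G$. Therefore
$$
\sum_{t=1}^T\mathbb E\Bigl[NL\delta_t-\frac{D_t}{2\beta_t}\Bigr]
\le\Bigl(2BN^2LG+\frac{2BN^3L^2}\nu\Bigr)\sum_{t=1}^T\beta_t
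\le\frac{4BN^3G^2}\nu\sum_{t=1}^T\beta_t, \tag{3.4}
$$
where the last step uses $L\le G$ and $\nu\le1$.

(ii) For $\beta_t=1/(\sigma t)$, the first term on the right of (3.3) is $\frac\sigma2\mathbb E[(t-1)V_t-tV_{t+1}]$. These terms telescope to a nonpositive number. Also $\sum_{t\le T}\beta_t\le(1+\ln T)/\sigma\le2\ln T/\sigma$. Convexity of $F$, (3.3), and (3.4) now give
$$\mathbb EF(\hat x_T^j)-F(x^*)\le\frac1T\Bigl(\frac{NG^2}2+\frac{4BN^3G^2}\nu\Bigr)\sum_{t=1}^T\beta_t\le\frac{9BN^3G^2}{\sigma\nu}\,\frac{\ln T}T .$$
Lemma 3.4 with $x=\hat x_T^j$ yields (3.2). ∎

*Remark 1.* Theorem 3.2 implies [14, Theorem 3.2], including its constant. The bound proved there is
$$\Bigl(1+\frac{L_f}{\theta\rho-L_f}\Bigr)C_2\frac{\ln T}T,\qquad C_2=\frac{2N}\sigma\Bigl(\frac{12N}{\eta^2(1-\varsigma)}+17\Bigr)G^2+N\ln2$$
(see [14, (3.6)]), with the mixing constants $\eta=1-\nu/(4N^2)$ and $\varsigma=\eta^{1/B}$. Since
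$$1-\varsigma\le\frac1B\ln\frac1\eta\le\frac{1-\eta}{B\eta},$$
we have $\eta^2(1-\varsigma)\le\nu/(4BN^2)$. Hence $C_2\ge96BN^4G^2/(\sigma\nu)+N\ln2$, which exceeds the constant in (3.2).

*Remark 2.* Several ingredients come from earlier work.

- The exact decrease of a quadratic function under averaging is a basic tool for consensus problems; see [8, Lemma 1] and [7, Lemma 2].
- The closest predecessors of Lemma 3.1 are [7, Lemma 3] and [8, Lemma 4]. The former bounds the diameter by this decrease when every graph has a spanning tree. The latter treats a window of unperturbed scalar averaging through the first communication across each cut of the sorted values. We also charge only first communications. Merging groups lets us do so directly for vectors, with gradient steps and projections in between.
- For a fixed symmetric matrix, averaging is known to act as a quadratic penalty on disagreement with weight of order $1/\beta_t$ [15]. Disagreement is absorbed into a different negative quadratic term in [6], with the help of a mixing estimate.
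- The telescoping in part (ii) is that of [4].
- Lemma 3.4 combines the classical exact penalty argument [3, Proposition 2.4.3] with an error bound implicit in [5] and stated in [13, Lemma 1].

Amortized arguments of another kind are applied to averaging systems in [2]. To our knowledge, the new steps here are the merging proof of Lemma 3.1 and its use in (3.4) in place of a consensus rate.

### 3.2. Reduction to non-strongly convex optimization

Without Assumption 4, the method of [14] adds a vanishing quadratic term.

**Algorithm 2** ([14]). Run Algorithm 1, using $f^i(x)+\frac{\sigma_t}2\|x\|^2$ in place of $f^i(x)$ at iteration $t$.

**Theorem 3.5.** *Let Assumptions 1, 2, 3, and 5 hold and let $T\ge1$. Run Algorithm 2 with $\beta_t=\sigma_t=1/\sqrt t$ and $\gamma=1/\sqrt T$, and put $\bar G^2=(L+R)^2+L_n^2$. Then every node $j$ satisfies*
$$\mathbb Ef(\tilde x_T^j)-f(x^*)\le\Bigl(\frac{10BN^3\bar G^2}\nu+N\ln2\Bigr)\frac1{\sqrt T}.$$

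*Proof.* Lemma 3.3 concerns a single iteration, so it applies to $F_t=F+\frac{N\sigma_t}2\|\cdot\|^2$ with $(\sigma_t,L+R,\bar G)$ in place of $(\sigma,L,G)$. Inequality (3.4) also holds with these constants, since Lemma 3.1 allows arbitrary vectors $h_s^i$ and the step sizes are nonincreasing.

The first term on the right of (3.3) is now at most $\frac12\mathbb E[\sqrt{t-1}\,V_t-\sqrt t\,V_{t+1}]$, which telescopes. As $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
$$\sum_{t=1}^T\bigl(\mathbb EF_t(x_t^j)-F_t(x^*)\bigr)\le\frac{9BN^3\bar G^2}\nu\sqrt T .$$
Replacing $F_t$ by $F$ increases the left side by at most $\sum_tN\sigma_tR^2/2\le N\bar G^2\sqrt T$. Divide by $T$, use convexity of $F$, and apply Lemma 3.4. ∎

By the estimate in Remark 1, this implies [14, Theorem 3.7]. Taking $L_n=0$ in the two theorems gives the noise-free results [14, Corollaries 3.6 and 3.8].

## 4. A worst-case example

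We show that the factor $BN^3/\nu$ in (3.2) cannot be improved by more than a constant. Let $N=2m$, $\nu\le1/3$, and $d=1$, with no noise. Let $\Lambda$ be the Laplacian of the path $1,\dots,N$. Take $W(t)=I-\nu\Lambda$ when $B$ divides $t$, and $W(t)=I$ otherwise. With $\epsilon_i=1$ for $i\le m$ and $\epsilon_i=-1$ for $i>m$, set
$$f^i(x)=\tfrac12x^2+|x|-2\epsilon_ix,\qquad g(x)=|x|-2 .$$
The assumptions hold with $R=2$, $L_f=5$, and $\sigma=\rho=L_g=1$. Moreover $x^*=0$ and $f(x)-f(x^*)\ge N|x|$. Run Algorithm 1 as in Theorem 3.2 with $\theta=6$, choosing $\nabla f^i(0)=-\epsilon_i$ and $\nabla g(0)=0$.

By symmetry, $x_t^{N+1-i}=-x_t^i$. On such vectors, $I-\nu\Lambda$ acts on the first $m$ coordinates as a nonnegative irreducible matrix $A$. Its row sums are $1$, except for the last, which is $1-2\nu$. Hence $w=\sum_{k\ge0}A^k\mathbf 1$ converges. Solving $(I-A)w=\mathbf 1$ gives $w_i=(m^2-i(i-1))/(2\nu)$.

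For $i\le m$ and $x\in[0,1]$ we have $x-\nabla F^i(x)\in[\frac12,1]$, because the penalty contributes between $0$ and $6e^{-6/\gamma}\le\frac12$ to the gradient. By induction, $x_t^i\in[0,1]$ for $i\le m$, and no projection is active. The vector $u_t=(t-1)(x_t^1,\dots,x_t^m)$ therefore satisfies, coordinatewise,
$$u_{t+1}\ge A\bigl(u_t+\tfrac12\mathbf 1\bigr)\ \text{ if $B$ divides $t$},\qquad u_{t+1}\ge u_t+\tfrac12\mathbf 1\ \text{ otherwise}.$$
Consequently
$$u_t\ge\frac B2\sum_{k=1}^{\lfloor(t-1)/B\rfloor}A^k\mathbf 1 .$$
The right side does not depend on $T$, and its first coordinate tends to $\frac B2\bigl(\frac{N^2}{8\nu}-1\bigr)\ge\frac{BN^2}{48\nu}$. Averaging $x_t^1$ over $t$ gives
$$\liminf_{T\to\infty}\frac T{\ln T}\bigl(f(\tilde x_T^1)-f(x^*)\bigr)\ge\frac{BN^3}{48\nu}.$$

## 5. Conclusion

We proved the rates of [14] without first proving a rate of consensus. Connectivity is used only once, to ensure that at most $N-1$ merges join all the nodes within $2B$ iterations. The cost of these merges is charged to the variance that averaging removes. It would be interesting to know whether a similar argument applies to push-sum methods, whose weights are only column stochastic.

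## Appendix A. Proof of Lemma 3.1

Let $t>2B$. We follow the iterations $s\in I_t$ in order while maintaining a partition of the nodes into groups. The diameter of a group is the diameter of the set of vectors its nodes currently hold. Let $\Phi$ be the sum of the group diameters. We begin with singletons, so $\Phi=0$, and treat iteration $s$ in three steps.

(a) *Replace each $x_s^i$ by $z_s^i$.* Moving one point increases the diameter of its group by at most the distance moved. Thus $\Phi$ increases by at most $\sum_i\beta_s\|h_s^i\|$.

(b) *For $i=1,\dots,N$ in turn, if $\mathcal N_s^i$ meets several groups, merge them.* For distinct $k,l\in\mathcal N_s^i$, Assumption 1(b) gives
$$\|z_s^k-z_s^l\|^2\le2\|z_s^k-y_s^i\|^2+2\|z_s^l-y_s^i\|^2\le2D_s^i/\nu .$$
Any two of the groups being merged are joined by such a pair $k,l$. By the triangle inequality, the merge increases $\Phi$ by at most $(2D_s^i/\nu)^{1/2}$.

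(c) *Replace each $z_s^i$ by $x_{s+1}^i=\Pi_{\mathcal B}[y_s^i]$.* After (b), the set $\mathcal N_s^i$ lies in the group of $i$, so $y_s^i$ is a convex combination of that group's vectors. Neither convex combinations nor projection can increase a diameter, so $\Phi$ does not increase.

The $2B$ consecutive times in $I_t$ contain a full block from Assumption 1(c). Hence a single group remains at the end, and then $\Phi=\delta_t$. There were at most $N-1$ merges, each belonging to a different pair $(s,i)$. By the Cauchy–Schwarz inequality, their total cost is at most $\bigl(\frac{2N}\nu\sum_{s\in I_t}D_s\bigr)^{1/2}$. This proves (3.1).

If $t\le2B$, begin instead at time $1$ with all nodes in one group. Again $\Phi=0$ initially, because $x_1^i=0$ for all $i$, and no merge occurs. ∎

## Appendix B. Proof of Lemma 3.3

Since $y_t^i$ is the mean of the points $z_t^k$ with weights $W_{ik}(t)$,
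$$\|y_t^i-x^*\|^2+D_t^i=\sum_kW_{ik}(t)\|z_t^k-x^*\|^2 .$$
Sum over $i$. The columns of $W(t)$ sum to one and $\|x_{t+1}^i-x^*\|\le\|y_t^i-x^*\|$, so
$$V_{t+1}+D_t\le\sum_i\|z_t^i-x^*\|^2=V_t-2\beta_t\sum_i\langle h_t^i,x_t^i-x^*\rangle+\beta_t^2\sum_i\|h_t^i\|^2. \tag{B.1}$$
Take expectations. The noise drops out of the inner products, and the last sum contributes at most $NG^2$. By strong convexity and then the Lipschitz bound,
$$
\begin{aligned}
\sum_i\langle\nabla F^i(x_t^i),x_t^i-x^*\rangle&\ge\sum_iF^i(x_t^i)-F(x^*)+\frac\sigma2V_t\\
&\ge F(x_t^j)-NL\delta_t-F(x^*)+\frac\sigma2V_t .
\end{aligned}
$$
Substituting this into the expectation of (B.1) and dividing by $2\beta_t$ gives (3.3). ∎

## Appendix C. Proof of Lemma 3.4

Put $p=\Pi_{\mathcal X}[x]$. We claim that $\rho\|x-p\|\le[g(x)]_+$. This is trivial if $x\in\mathcal X$. Otherwise $g(p)=0$, and $x-p$ is normal to $\mathcal X$ at $p$.

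We use the Lagrange multiplier rule in the following form [11, Corollary 23.7.1]: if a finite convex function $g$ takes a negative value and $g(p)=0$, then every normal to $\{g\le0\}$ at $p$ is a nonnegative multiple of a subgradient of $g$ at $p$. If $v$ is such a subgradient for the normal $x-p$, then
$$g(x)\ge\langle v,x-p\rangle=\|v\|\,\|x-p\|\ge\rho\|x-p\|,$$
which proves the claim.

Since $L_f\le\theta\rho$ and $[a]_+\le\gamma\ln(1+e^{a/\gamma})$, it follows that
$$f(p)\le f(x)+NL_f\|x-p\|\le f(x)+N\theta[g(x)]_+\le F(x).$$
Finally, $g(x^*)\le0$ gives $F(x^*)\le f(x^*)+N\gamma\ln2$. The lemma follows from these two inequalities. ∎
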